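# Equivalence of causal phenotype networks under hidden confounding and measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In homogeneous conditional Gaussian regression models, two causal networks of phenotypes and quantitative trait loci (QTLs) fit all data equally well exactly when they are Markov equivalent. This criterion assumes that no variable is hidden and that phenotypes are measured exactly. We remove both assumptions together. Networks may be arbitrary maximal ancestral graphs, and any specified set of phenotypes may carry independent measurement errors of unknown variance. A bipartite matching rule singles out certain *closed* sets of nodes. Two networks are likelihood equivalent if and only if they have the same closed sets and the same separations given closed sets. This can be decided in polynomial time. As an application, a network is alone in its equivalence class if each member of every adjacent pair of phenotypes has a QTL that the other lacks.

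## 1. Introduction

QTLs help to orient the edges of a phenotype network because they break equivalences among causal models. Chaibub Neto, Keller, Attie and Yandell (2010) formalized this for homogeneous conditional Gaussian regression (HCGR) models. Their Results 3 and 4 state that distribution equivalence of directed acyclic graphs (DAGs), which they identify with likelihood equivalence, coincides with Markov equivalence. It can therefore be read from skeletons and v-structures [Verma and Pearl (1990)]. They left latent variables and measurement error for future work.

Hidden confounding and selection can be represented by maximal ancestral graphs, whose Markov equivalence is well understood [Richardson and Spirtes (2002), Ali, Richardson and Spirtes (2009)]. Measurement error changes the problem. Conditioning on a noisy copy of a phenotype does not block a path, and this misleads even analyses of three variables [Gastonguay, Keele and Churchill (2023)]. The observed model may satisfy no equations at all, so that networks can differ only through inequalities.

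In this paper we characterize likelihood equivalence when these complications occur together. We assume no replicate measurements, bounds on error variances, sparsity or identifiability of parameters.

Section 2 describes the model, and Section 3 gives the criterion. Section 4 shows when QTLs reduce an equivalence class to one network. The Discussion compares the results with earlier work, and the Supplement contains all proofs.

## 2. HCGR genetic model with confounding and measurement error

An *ancestral graph* on a set $V$ has at most one edge, of type $\to$, $\leftrightarrow$ or $-$, between two nodes. It has no directed cycle, no bidirected edge between a node and one of its ancestors, and no arrowhead at a node that has an undirected edge.

A set $X$ *separates* $a,b\notin X$ if every path between them has a noncollider in $X$, or a collider that is neither in $X$ nor an ancestor of a node of $X$. This is m-separation. The graph is *maximal* (a MAG) if every nonadjacent pair is separated by some set. All DAGs and all undirected graphs are MAGs.

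In the genetic setting, $V$ consists of phenotypes and *predictors*, such as additive, dominance and epistatic contrasts of the QTL genotypes. The predictors and the constant function are assumed linearly independent. A *network* is a MAG in which every edge at a predictor is directed from it to a phenotype.

Let $V_0$ be the set of nodes with an undirected edge, and let $V_1=V\setminus V_0$. Fix a set $W$ of *noisy* phenotypes. With $z_v$ denoting the true value of node $v$, the recorded value $y_t$ of phenotype $t$ follows

$$z_t=\mu_t+\sum_{v\in\mathrm{pa}(t)}\beta_{tv}z_v+\varepsilon_t,\qquad y_t=z_t+e_t. \tag{2.1}$$

The errors $\varepsilon$ are normal and nonsingular, and are independent between $V_0$ and $V_1$. On $V_0$ their concentration matrix $\Lambda$ has off-diagonal entries only on undirected edges. On $V_1$ their covariance matrix $\Omega$ has off-diagonal entries only on bidirected edges. The $e_t\sim N(0,\psi_t)$ are independent of each other and of $\varepsilon$, with $\psi_t\ge0$ unknown for $t\in W$ and zero otherwise.

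Two networks are *likelihood equivalent* if their likelihoods, conditional on the genotypes, have the same supremum for every data set.

To compare networks we may treat the predictors as independent normal variables. For any MAG $G$, let $\mathcal M(G)$ be the set of covariance matrices of $z$, and put

$$\mathcal N(G)=\mathcal M(G)+\mathcal D_W,$$

where $\mathcal D_W$ is the cone of nonnegative diagonal matrices supported on $W$. Likelihood equivalence is the same as equality of the Euclidean closures, $\overline{\mathcal N(G)}=\overline{\mathcal N(H)}$ (Section S.1). We take this as the definition for arbitrary MAGs and arbitrary $W\subseteq V$.

## 3. A graphical criterion for equivalence

A set of nodes is *anterior* if it contains the parents and the undirected neighbors of its members. Write $\mathrm{ant}(a,b)$ for the smallest anterior set containing $a$ and $b$. A *district* is a connected component of the bidirected edges on $V_1$, and $\mathrm{fa}(D)=D\cup\mathrm{pa}(D)$.

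For an anterior set $A$, the *augmented graph* $G^*[A]$ joins two nodes if they share an undirected edge, or if both lie in $\mathrm{fa}(D)$ for a district $D$ of the subgraph on $A$. Equivalently, they are joined by a path in $A$ whose interior nodes are all colliders.

We use the following facts [Richardson and Spirtes (2002), Sections 3–8; for the pairwise form in (a), see also Sadeghi and Lauritzen (2014)].

**Theorem 1 (Gaussian ancestral graph models).** *Let $G$ be a MAG.*

(a) *Nonadjacent nodes $a,b$ are nonadjacent in $G^*[\mathrm{ant}(a,b)]$. A positive definite $\Sigma$ lies in $\mathcal M(G)$ if and only if the $(a,b)$ entry of $(\Sigma_{\mathrm{ant}(a,b)})^{-1}$ vanishes for all nonadjacent $a,b$.*

(b) *A set $X$ separates $a$ and $b$ if and only if $\mathrm{Cov}(z_a,z_b\mid z_X)=0$ throughout $\mathcal M(G)$.*

**Definition 1 (Tight sets).** A node $u$ is *removable* if there is no nonadjacent pair $a,b$ having $u$ as a common neighbor in $G^*[\mathrm{ant}(a,b)]$. Let $F_u$ consist of $u$ and its neighbors in $G^*[V]$. The *tight sets* are the distinct sets $F_u$ with $u$ removable and noisy. For each tight set choose one such $u$ as its *anchor*. Let $U$ be the set of anchors.

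**Definition 2 (Closed sets).** For $S\subseteq V$, match as many tight sets as possible to distinct members lying outside $S$. The *closure* $\mathrm{cl}(S)$ consists of $S$ and the nodes used by every maximum matching. A set $X$ is *closed* if $\mathrm{cl}(X)=X$. The *test sets* of $G$ are

$$\mathrm{cl}\big(\mathrm{ant}(a,b)\setminus(\{a,b\}\cup U)\big),\qquad a,b\text{ nonadjacent}.$$

Each tight set should be thought of as one generic linear equation among its members. Then $\mathrm{cl}(S)$ contains the variables for which one can solve when those in $S$ are known.

Two graphs *agree on* $X$ if $X$ separates the same pairs of nodes in both.

**Result 1.** *For MAGs $G,H$ on $V$ and any $W\subseteq V$, the following are equivalent.*

(i) *$G$ and $H$ are likelihood equivalent.*

(ii) *For almost every parameter value of either graph, the observed distribution belongs to the model of the other.*

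(iii) *$G$ and $H$ have the same closed sets and agree on every closed set.*

(iv) *Each anchor $u$ of either graph lies in the closure of $F_u\setminus\{u\}$ taken in the other graph, and the graphs agree on the test sets of both.*

*Condition* (iv) *may be checked with any choice of anchors, in deterministic polynomial time.*

**Remarks.** (1) If $W=\varnothing$, every set is closed and (iii) is Markov equivalence. For DAGs this recovers Results 3 and 4 of Chaibub Neto et al. (2010). (2) Condition (ii) is distribution equivalence up to exceptional parameter values, such as vanishing coefficients.

In the following examples all phenotypes are noisy.

First let $x$ be a predictor. The networks $x\to1\to2$ and $x\to2\to1$ both have the single tight set $\{1,2\}$. Their closed sets are $\varnothing$, $\{x\}$, $\{1,2\}$ and $V$, none of which separates any pair. So they are equivalent. Adding $x\to2$ to the first changes its tight set to $\{x,1,2\}$. The enlarged network is not equivalent to the other two, although none of the three imposes an equation on the observed distribution.

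Next let $G$ and $H$ both contain the confounded chain $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$, together with a fifth phenotype such that

$$\mathrm{pa}_G(5)=\{2,3,4\},\qquad \mathrm{pa}_H(5)=\{1,3,4\}.$$

In each graph the tight sets are $\{1,2,3,4\}$ and $\mathrm{fa}(5)$. The closed sets are $V$ and all sets of at most two nodes. Such a set cannot separate 5 from another node. If it contains 5 it separates no pair, and otherwise it gives the separations of the chain. Thus $G$ and $H$ are equivalent, although their skeletons are not isomorphic and neither is Markov equivalent to a DAG.

## 4. QTLs and phenotype network structure

Result 2 of Chaibub Neto et al. (2010) uses QTLs that affect just one of two adjacent phenotypes to resolve a Markov equivalence class. The first example shows that, under measurement error, one such QTL per pair is not enough. One on each side is enough, even with hidden confounding.

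**Result 2.** *Let $G$ be a network. Suppose that, for every ordered pair $(s,t)$ of adjacent phenotypes, some predictor is a parent of $s$ but not of $t$. Then, for every $W$, no other network is likelihood equivalent to $G$.*

The competing network is unrestricted. It may have a different skeleton, genetic architecture and pattern of confounding. The QTLs of $G$ may all be pleiotropic.

## 5. Discussion

Measurement error restricts the conditioning sets on which two ancestral graphs must agree, and Result 1 identifies those sets exactly.

Zhang et al. (2017) studied Gaussian DAGs with measurement error and no confounding. They gave sufficient conditions for identification, which require enough childless nodes for a factor analysis argument. Yang et al. (2022) described equivalence classes under measurement error, and Yang et al. (2024) allowed hidden variables at the same time. The latter is the closest work in scope. Both assume that the mixing matrix can be recovered from the data, which fails for normal errors.

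For undirected trees, Katiyar, Hoffmann and Caramanis (2019) showed that diagonal noise confuses leaves with their neighbors. Zahin et al. (2022) studied what a single noisy covariance matrix reveals about a general undirected graph. We know of no earlier equivalence criterion for Gaussian ancestral graphs with measurement error.

Several ingredients have antecedents. Moving the residual variance of a childless node into its measurement error is the canonical representation of Zhang et al. (2017). Removable nodes, in a different formulation, are due to Mokhtarian et al. (2021) and Akbari et al. (2021). Enlarging a conditioning set by the variables it determines goes back to Geiger, Verma and Pearl (1990). Applying Perron–Frobenius theory to a positive concentration matrix is a classical device in errors-in-variables regression [Reiersøl (1941), Klepper and Leamer (1984)].

Our results compare whole models. Nonequivalent models can overlap, so a particular distribution need not determine its network. Ancestral graphs also record only the conditional independences left by hidden variables, and not further constraints from a specified hidden structure. Directed cycles and correlated measurement errors are not covered.

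## Supplement: Proofs

"Generic" means outside a proper algebraic subset of the parameter space. Write $E_u$ for the matrix with a single 1 in position $(u,u)$, and $Sa$ for $S\cup\{a\}$. We use the fact that a generic matrix with a given support has rank equal to the size of a maximum matching in that support [Edmonds (1967)].

### S.1. Likelihood equivalence

Given the predictors, $y$ is normal with a free intercept, a slope matrix $\Pi$ and a covariance matrix $\Theta$. Let $\mathcal P(G)$ be the set of attainable pairs $(\Pi,\Theta)$, and take closures with $\Theta$ positive definite. Equal closures give equal likelihood suprema by continuity.

Conversely, any pair is the unrestricted maximum likelihood estimate for some data set with a full-rank design. That likelihood has a unique maximizer and compact superlevel sets. So $G$ reaches the unrestricted supremum exactly when the pair lies in $\overline{\mathcal P(G)}$.

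Adjoining $p$ positive predictor variances to $(\Pi,\Theta)$ gives a homeomorphism onto the positive definite matrices with diagonal predictor block. It carries $(0,\infty)^p\times\mathcal P(G)$ onto $\mathcal N(G)$. This proves the claim in Section 2.

### S.2. Removable nodes

Let $B=(\beta_{tv})$. For anterior $A$ and $\Sigma\in\mathcal M(G)$,

$$K^A:=(\Sigma_A)^{-1}=\Lambda_{A\cap V_0}+\sum_D (I-B)_{D,A}^{\top}\,\Omega_D^{-1}\,(I-B)_{D,A}, \tag{S.1}$$

where $D$ runs over the districts of the subgraph on $A$ and the first term is padded with zeros. So $K^A$ vanishes on the nonedges of $G^*[A]$. Put $K=K^V$.

Call the parameters *coherent* if $B$ is negative on directed edges, $\Omega$ is negative on bidirected edges and $\Lambda$ is positive on undirected edges. These parameters form a nonempty open set. For them, each $\Omega_D$ is positive definite and irreducible with nonpositive off-diagonal entries, so its inverse is entrywise positive. Hence $K^A$ is positive on every edge of $G^*[A]$.

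A node of an undirected graph is *simplicial* if its neighbors are pairwise adjacent.

**Lemma 1.** *Let $u$ be removable.*

(a) *If $\Sigma\in\mathcal M(G)$, $t\in\mathbb R$ and $\Sigma+tE_u$ is positive definite, then $\Sigma+tE_u\in\mathcal M(G)$.*

(b) *The node $u$ is simplicial in $G^*[V]$. If it is noisy, it lies in exactly one tight set.*

(c) *If $Su$ separates $a$ and $b$, so does $S$.*

*Proof.* If $u\in A$, adding $tE_u$ changes $K^A_{ab}$ by a multiple of $K^A_{au}K^A_{ub}$. This product vanishes when $a,b$ are nonadjacent and $A=\mathrm{ant}(a,b)$. Theorem 1(a) gives (a).

With coherent parameters and $A=V$, two nonadjacent neighbors of $u$ would acquire a nonzero entry, contradicting (a). Adjacent simplicial nodes $u,v$ have $F_u=F_v$, which gives (b).

For (c), let $t\to\infty$ in (a) and use Theorem 1(b). ∎

**Lemma 2.** *If $u$ is removable, then either $F_u=\mathrm{fa}(D)$ for a district $D$, or $u\in V_0$ is childless and $F_u$ is a clique of undirected edges.*

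*Proof.* For childless $u$ this follows from the definitions. Otherwise choose a child $c$ that is not an ancestor of another child of $u$, and let $D$ be its district. Then $\mathrm{fa}(D)\subseteq F_u$.

For $a\in F_u\setminus\{u\}$, take a path $u=v_0,\dots,v_m=a$ whose interior nodes are colliders. Suppose $v_0,\dots,v_{i-1}$ are parents of $c$ and $v_i\ne c$. Then $v_i$ is adjacent to $c$, since otherwise this pair contradicts removability.

The edge is not $c\to v_i$. For $i=1$ this would force $u\to v_1$, against the choice of $c$. For $i>1$ it would make $v_{i-1}$ an ancestor of $v_i$, although their edge has an arrowhead at $v_{i-1}$. So $v_i$ is a parent of $c$ or lies in $D$.

Thus the path either stays among the parents of $c$ or enters $D$. In the second case all later colliders lie in $D$. In both cases $a\in\mathrm{fa}(D)$. ∎

For each tight set of the first kind, fix such a $D$ and call it a *tight district*.

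### S.3. A singular reduction

Let $k=|U|$. By Lemma 1(b), $K_{U,U}$ is diagonal. Define

$$\pi(\Sigma)=\Sigma-\sum_{u\in U}E_u/K_{uu},\qquad \mathcal Z(G)=\overline{\pi(\mathcal M(G))}.$$

The subtracted matrix is the Schur complement of $\Sigma_{V\setminus U}$. Therefore $\pi(\Sigma)$ is positive semidefinite, and its kernel has the basis $K_{\cdot u}$, $u\in U$. By Lemma 1(a), adding any positive numbers at the anchors returns it to $\mathcal M(G)$. A sum of closed sets of positive semidefinite matrices is closed, so

$$\mathcal Z(G)\subseteq\overline{\mathcal M(G)},\qquad \overline{\mathcal N(G)}=\mathcal Z(G)+\mathcal D_W. \tag{S.2}$$

A *basis* of a set $X$ is a maximal subset whose variables are linearly independent under a generic $\pi(\Sigma)$.

**Lemma 3.** *The following hold for generic $\Sigma\in\mathcal M(G)$.*

(a) *The set $\mathrm{cl}(S)$ consists of the variables that are linear functions of $z_S$ under $N(0,\pi(\Sigma))$.*

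(b) *Let $X$ be closed. Any $j\ge1$ tight sets not contained in $X$ together contain more than $j$ nodes outside $X$. The set $X\setminus\{u\in U:F_u\subseteq X\}$ is a basis of $X$. A node $a\in X$ lies in $\mathrm{cl}(X\setminus\{a\})$ exactly when it lies in a tight set contained in $X$.*

(c) *If $S\cap U=\varnothing$, then $S$ is a basis of $\mathrm{cl}(S)=S\cup\{u\in U:F_u\setminus\{u\}\subseteq S\}$.*

*Proof.* We first show that the attainable columns $(K_{\cdot u})_{u\in U}$ contain an open subset of $\prod_u\mathbb R^{F_u}$. Start from coherent parameters. In the second case of Lemma 2, $K_{\cdot u}=\Lambda_{\cdot u}$ is free.

In the first case, $D$ contributes $(I-B)_{D,V}^\top\xi$ to $K_{\cdot u}$, where $\Omega_D\xi=(I-B)_{D,u}$. Since $\xi$ is entrywise positive, every nearby pair $(B_{D,V},\xi)$ is attained by adjusting the diagonal of $\Omega_D$. The map from this pair to the contribution is a submersion onto $\mathbb R^{F_u}$. Indeed, $\xi$ controls the coordinates in $D$, and the coefficient of an edge $v\to d$ with $v\notin D$ changes coordinate $v$ alone. None of these changes affects another anchor's column, which proves the assertion.

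Let $\nu(Y)$ be the maximum size of a matching of tight sets into $Y$. Generically, then, $K_{\cdot u}$ has support $F_u$ and $\operatorname{rank}K_{Y,U}=\nu(Y)$. Hence

$$\operatorname{rank}\pi(\Sigma)_S=|S|-k+\nu(V\setminus S), \tag{S.3}$$

which gives (a).

For (b), suppose the inequality fails, and take a minimal failing collection. It has exactly $j$ nodes outside $X$, and Hall's theorem matches it onto them. The corresponding square block of $K$ is invertible. So some kernel vector has exactly one nonzero entry outside $X$, contradicting (a).

By Hall's theorem again, the columns with $F_u\not\subseteq X$ are independent outside $X$. The kernel vectors supported in $X$ are therefore spanned by the columns with $F_u\subseteq X$. This gives the rest of (b).

Part (c) holds because $V\setminus U$ is a basis of $V$, and each anchor $u$ is a combination of $F_u\setminus\{u\}$ with nonzero coefficients. ∎

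### S.4. Conditional independence in the reduction

**Lemma 4.** *Let $X$ be closed with basis $S$, and let $a,b\notin X$ be distinct. Then $X$ separates $a$ and $b$ if and only if $\det\Sigma_{Sa,Sb}=0$ for all $\Sigma\in\mathcal Z(G)$.*

*Proof.* At a generic $\pi(\Sigma)$, the determinant vanishes exactly when $\mathrm{Cov}(z_a,z_b\mid z_X)=0$. The choice of basis is thus immaterial, and we take the one in Lemma 3(b).

Under $\mathcal M(G)$, each node of $X\setminus S$ is a linear function of $z_S$ plus a residual uncorrelated with all other nodes. So conditioning on $S$ or on $X$ gives the same covariance of $a$ and $b$. If $X$ separates them, the determinant vanishes on $\mathcal M(G)$, and hence on $\mathcal Z(G)$.

Conversely, fix a path that connects $a$ and $b$ given $X$. We construct a point of $\mathcal Z(G)$ at which the determinant is nonzero.

*Step 1: a family of points.* In each tight district choose a spanning tree of bidirected edges that includes those of the path. Delete the other bidirected edges of that district. Form a DAG $G^+$ as follows:

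- Replace each remaining bidirected edge by a hidden common parent.
- Replace each undirected edge by a common child.
- Add a common child for each tight set of the second kind in Lemma 2.

Give $G^+$ generic coefficients, and condition the added children to equal zero. The residual of each node $r$ of $G^+$ is then a linear form $\rho_r$ in the original and hidden variables. We call it a *row*. The density is proportional to

$$\exp\Big(-\sum_r\rho_r^2/2d_r\Big),\qquad d_r>0,$$

and the covariance of its margin on $V$ lies in $\mathcal M(G)$.

Call a row *rigid* if it belongs to a node of a tight district or to the child added for a tight set. Regard the latter as a tree with one node. Let $d_r\to0$ for all rigid rows. The limit is the normal law defined by the other rows on the subspace where the rigid rows vanish. Let $\Sigma_*$ be its covariance on $V$.

In each tree, exactly one combination of the rows, up to scale, eliminates the hidden variables, and all its weights are nonzero. The resulting form $\ell_u$ is supported in $F_u$ and has a nonzero coefficient at the anchor $u$. These forms span the kernel of $\Sigma_*$. In particular $1/K_{uu}=\mathrm{Var}(z_u\mid z_{V\setminus\{u\}})\to0$, so $\Sigma_*\in\mathcal Z(G)$.

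*Step 2: a counting inequality.* Call a node $d$ of a tight district *live* if $\mathrm{fa}(d)\not\subseteq X$. The *core* of its tree is the smallest subtree containing the live nodes. The tree of an added child is its own core if its tight set is not contained in $X$, and has empty core otherwise.

Let $X^+$ consist of $X$ and the hidden variables of tree edges outside the cores. Each such edge has a side without live nodes. Summing the weighted rows on that side shows that, in the limit, $z_X$ determines its hidden variable. Also $z_S$ determines $z_X$ through the forms $\ell_u$. So conditioning the limit on $S$ is the same as conditioning on $X^+$.

Let $R$ be the set of original and hidden variables outside $X^+$. For a set $Y$ of rows, let $\Gamma(Y)$ be the variables of $R$ that occur in them, and put $g(Y)=|\Gamma(Y)|-|Y|$. The function $g$ is submodular. The rigid rows that involve $R$ are exactly those of the cores; call this set $J$. We claim that

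$$g(Y)\ge1\quad\text{for all nonempty }Y\subseteq J. \tag{S.4}$$

A whole core with $m$ rows involves $m-1$ hidden variables of $R$. A nonempty proper subset of a core with $m$ rows involves at least $m$. If it involves exactly $m$, each of its components has one boundary edge in the core, so it contains a leaf of the core, which is live.

If $Y$ contains $j\ge1$ whole cores, Lemma 3(b) supplies at least $j+1$ original variables. If it contains none, there is either an extra hidden variable or a live node. This proves (S.4).

*Step 3: an exchange argument.* Consider a maximal bidirected segment of the path inside a tight district. Each end of the segment is an endpoint of the path, a noncollider, or a child of an endpoint or noncollider. Both ends are therefore live, and the segment lies in the core. Hence the path remains connecting in $G^+$ given $X^+$ and the added children.

For positive $d_r$, the conditional concentration matrix on $R$ is $Q=\sum_r\rho_{r,R}^\top\rho_{r,R}/d_r$. Call a set $I$ of $|R|-1$ rows *good* if

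$$\gamma_I=\det\rho_{I,R\setminus\{a\}}\,\det\rho_{I,R\setminus\{b\}}\ne0.$$

The Cauchy–Binet formula gives

$$(Q^{-1})_{ab}=\pm\frac{\sum_{I\text{ good}}\gamma_I\prod_{r\in I}d_r^{-1}}{\sum_{|I'|=|R|}(\det\rho_{I',R})^2\prod_{r\in I'}d_r^{-1}}. \tag{S.5}$$

By Theorem 1(b) for $G^+$, a good set exists. Choose one with $|I\cap J|$ maximal, and suppose $r\in J\setminus I$.

Restricted to $R\setminus\{a\}$, the rows $Ir$ contain a unique minimal dependent set $C_a$, and $r\in C_a$. Define $C_b$ likewise. Up to scaling, the rows are generic on their supports, so Hall's theorem gives $|\Gamma(C_a)\setminus\{a\}|=|C_a|-1$. Thus $g(C_a)\le0$, and similarly $g(C_b)\le0$.

If $a\notin\Gamma(C_a)$, then $C_a$ is also dependent on $R\setminus\{b\}$, so $C_b\subseteq C_a$. If $a\in\Gamma(C_a)$, then $g(C_a\cup C_b)\ge0$, because the rows of $I$ are independent on $R\setminus\{a\}$. In the first case directly, and in the second by submodularity,

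$$g(C_a\cap C_b)\le0.$$

By (S.4) there is a row $s\in(C_a\cap C_b)\setminus J$. Replacing $s$ by $r$ gives a good set with more rows of $J$, a contradiction. So some good set contains $J$.

*Step 4: the limit.* Multiply the numerator and denominator of (S.5) by $\prod_{r\in J}d_r$ and pass to the limit. Only the sets containing $J$ remain. The denominator is positive, since $J$ is independent on $R$ and extends to a basis of the rows. The numerator is a nonzero polynomial in the remaining $d_r^{-1}$. For generic values of these, $\mathrm{Cov}(z_a,z_b\mid z_S)\neq0$ under $\Sigma_*$.

Finally, suppose $\sum_ut_u\ell_u$ is supported in $S$. If $F_u\subseteq X$, then $u\notin S$ gives $t_u=0$. The other coefficients vanish because $J$ is independent on $R$. So $(\Sigma_*)_S$ is nonsingular, and the determinant is nonzero. ∎

If $S$ contains no anchor, $\det\Sigma_{Sa,Sb}$ is unchanged by $\pi$. Lemmas 3(c) and 4 then give, for $a,b\notin\mathrm{cl}(S)$,

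$$S\text{ separates }a,b\iff\mathrm{cl}(S)\text{ separates }a,b. \tag{S.6}$$

### S.5. Recovering the reduction from the noisy model

**Lemma 5.** *Fix an undirected graph. Let $\mathcal C$ be the closure of the set of positive definite matrices whose inverses vanish on its nonedges. Let $K$ be positive definite, positive on edges and zero on nonedges. If $\Psi\ge0$ is diagonal and $K^{-1}-\Psi\in\mathcal C$, then every node with $\psi_v>0$ is simplicial.*

*Proof.* The rank-one update in Lemma 1 shows that $\mathcal C$ is preserved by adding variance at simplicial nodes. We may thus assume that the support $T$ of $\Psi$ contains no simplicial node. Suppose $T\ne\varnothing$, and put $\Sigma'=K^{-1}-\Psi$. The entrywise nonnegative matrix $P=(\Psi^{1/2}K\Psi^{1/2})_T$ has largest eigenvalue at most 1, with equality exactly when $\Sigma'$ is singular.

If $\Sigma'$ is nonsingular, then

$$\Sigma'^{-1}=K+K\Psi K+K\Psi K\Psi K+\cdots.$$

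At two nonadjacent neighbors $a,b$ of $v\in T$, the entry is at least $K_{av}\psi_vK_{vb}>0$. This contradicts $\Sigma'\in\mathcal C$.

If $\Sigma'$ is singular, its kernel consists of the vectors $K\Psi^{1/2}\eta$ with $P\eta=\eta$. Apply the Perron–Frobenius theorem to each connected component of $T$. The kernel has a basis of nonnegative vectors $\xi_i$, indexed by certain components $T_i$, where $\xi_i$ is positive exactly on $T_i$ and its neighbors.

Take positive definite $\Sigma_n\to\Sigma'$ whose inverses vanish on nonedges. Along a subsequence, $\Sigma_n^{-1}/\|\Sigma_n^{-1}\|$ tends to a nonzero positive semidefinite matrix $Q$. It vanishes on nonedges and satisfies $\Sigma'Q=0$. Write $Q=\sum q_{ij}\xi_i\xi_j^\top$.

Evaluating at one node of $T_i$ and one of $T_j$ gives $q_{ij}=0$ for $i\ne j$. All $q_{ii}$ are nonnegative and one is positive. For that $i$, $Q$ is positive at two nonadjacent neighbors of a node of $T_i$, a contradiction. ∎

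**Lemma 6.** *Let $\Sigma\in\mathcal M(G)$ have coherent parameters. If $\Psi\in\mathcal D_W$ and $\pi(\Sigma)-\Psi\in\overline{\mathcal N(G)}$, then $\Psi=0$.*

*Proof.* By (S.2) we may enlarge $\Psi$ so that $\pi(\Sigma)-\Psi\in\overline{\mathcal M(G)}$. Lemma 1(a) gives $\Sigma-\Psi\in\overline{\mathcal M(G)}$.

Suppose $\psi_v>0$. Lemma 5, applied to $K^A$, shows that $v$ is simplicial in $G^*[A]$ for every anterior $A\ni v$. By Theorem 1(a), $v$ is removable. Being noisy, it lies in a tight set $F_u$. The kernel vector $\ell=K_{\cdot u}$ of $\pi(\Sigma)$ has $\ell_v>0$, so

$$0\le\ell^\top(\pi(\Sigma)-\Psi)\ell\le-\psi_v\ell_v^2<0,$$

a contradiction. ∎

### S.6. Proof of Result 1

Write $U'$ and $F'_w$ for the anchors and tight sets of $H$.

(i)⇒(iii). Let $\Sigma\in\mathcal M(G)$ be coherent. By (S.2), $\pi(\Sigma)-\Psi\in\mathcal Z(H)\subseteq\overline{\mathcal N(G)}$ for some $\Psi\in\mathcal D_W$. Lemma 6 gives $\pi(\Sigma)\in\mathcal Z(H)$.

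The map $\pi$ is rational in the parameters, and the coherent parameters form an open set. So every polynomial that vanishes on $\mathcal Z(H)$ vanishes on $\mathcal Z(G)$. The converse holds by symmetry. Applied to principal minors, this gives the same ranks (S.3), and hence the same closed sets and bases. Lemma 4 then gives agreement on closed sets.

(iii)⇒(iv). By Lemma 3(a), the closure of a set is the smallest closed set containing it. So the two closures coincide. Test sets are closed, and $u\in\mathrm{cl}(F_u\setminus\{u\})$ by Lemma 3(c).

(iv)⇒(ii). Let $\Sigma\in\mathcal M(G)$ be generic, and let $L$ be the kernel of $\Sigma_0=\pi(\Sigma)$. For each $w\in U'$, the space $L$ contains a vector supported in $F'_w$ and nonzero at $w$. These vectors are independent, so $|U|\ge|U'|$. By symmetry equality holds, and they form a basis of $L$.

Projecting $L$ onto the coordinates $Y$ now gives $\nu_G(Y)\le\nu_H(Y)$. By symmetry the matching numbers, and hence the closures, coincide.

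Let $\Psi$ be diagonal, positive on $U'$ and zero elsewhere. We claim that

$$\Sigma_0+\Psi\in\mathcal M(H). \tag{S.7}$$

This matrix is positive definite, because no nonzero vector of $L$ vanishes on $U'$.

Take $a,b$ nonadjacent in $H$, and put $A=\mathrm{ant}_H(a,b)$, $S=A\setminus(\{a,b\}\cup U')$ and $X=\mathrm{cl}(S)$. Let $A_1$ consist of $a$ and the anchors adjacent to it in $H^*[A]$, and let $A_2=A\setminus(S\cup A_1)$. Anchors are removable and pairwise nonadjacent, so $H^*[A]$ has no edge between $A_1$ and $A_2$.

By (S.1) and Theorem 1(b), $S$ separates each $a'\in A_1$ from each $b'\in A_2$ in $H$. If $a',b'\notin X$, then $X$ separates them in $H$ by (S.6), and in $G$ because $X$ is a test set. By Lemma 4, their covariance given $S$ vanishes under $\Sigma_0$. It also vanishes if either lies in $X$.

Adding $\Psi$ does not alter these conditional covariances, since $S\cap U'=\varnothing$. So the $(a,b)$ entry of $((\Sigma_0+\Psi)_A)^{-1}$ is zero, and Theorem 1(a) proves (S.7).

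For almost every parameter value of $G$, the observed covariance is $\Sigma_0$ plus a member of $\mathcal D_W$ that is positive on all of $W$. By (S.7) it lies in $\mathcal N(H)$. The same holds with $G$ and $H$ exchanged.

(ii)⇒(i). This follows by continuity.

Finally, (iv) involves $O(|V|^2)$ anterior sets and closures. They require only graph searches and bipartite matchings, and each separation is checked by a graph search. The test therefore takes polynomial time. ∎

### S.7. Proof of Result 2

Let $H$ be a network equivalent to $G$. By Result 1 they have the same closure and agree on closed sets.

The hypothesis excludes undirected edges from $G$. A phenotype is then removable in $G$ exactly when it is childless. Indeed, an edge $s\to t$ extends to $x\to s\to t$ with $x,t$ nonadjacent, while a childless node never lies in $\mathrm{ant}(a,b)\setminus\{a,b\}$.

In any network, the parents of a phenotype separate it from every other predictor. This follows from Theorem 1(b), since its error is uncorrelated with its parents and with all predictors.

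Suppose an anchor $w$ of $H$ has a child $t$ in $G$. Choose a predictor $x$ that, in $G$, is a parent of $w$ but not of $t$. Put $\Phi=\mathrm{cl}(F'_w)$.

*Step 1: $x\notin\Phi$.* Let $S$ be a minimal set separating $x$ and $t$ in $G$. It contains $w$, and it contains no anchor of $G$ by Lemma 1(c). Put $X=\mathrm{cl}(S)$. By Lemma 3(c), $x\notin X$.

Suppose no tight set of $G$ inside $X$ contains $w$. By Lemma 3(c), $t\notin X$ and $X\setminus\{w\}=\mathrm{cl}(S\setminus\{w\})$. By (S.6), $X$ separates $x,t$ in $G$, and hence in $H$. By Lemma 1(c), so does $X\setminus\{w\}$ in $H$, and hence in $G$. Now (S.6) contradicts the minimality of $S$.

So $w$ lies in a tight set of $G$ inside $X$. Lemma 3(b), applied to both graphs, gives $F'_w\subseteq X$. Thus $\Phi\subseteq X$ and $x\notin\Phi$.

*Step 2: $\mathrm{pa}_H(w)=F'_w\setminus\{w\}$.* The set $P=\mathrm{pa}_H(w)$ lies in $F'_w\setminus\{w\}$, so it contains no anchor of $H$ and its closure omits $x$. It separates $x$ and $w$ in $H$. If $w\notin\mathrm{cl}(P)$, then $\mathrm{cl}(P)$ separates them in $H$ and in $G$, where they are adjacent. So $w\in\mathrm{cl}(P)$, and Lemma 3(c) gives the claim.

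*Step 3: a contradiction.* By Lemma 3(b) applied to $\Phi$, some tight set $\mathrm{fa}(D)$ of $G$ contains $w$ and lies in $\Phi$. Its anchor is childless, so it belongs to $D$ and differs from $w$. Thus $D$ contains a phenotype adjacent to $w$. That phenotype has a predictor $x'$ as a parent which is not a parent of $w$ in $G$.

Now $x'\in\Phi=\mathrm{cl}(F'_w\setminus\{w\})$, and predictors are not anchors. By Lemma 3(c) and Step 2, $x'\to w$ in $H$.

In $G$, however, $\mathrm{pa}_G(w)$ contains no anchor and separates $x'$ from $w$. Neither of these two nodes is an anchor of $G$, so both lie outside its closure. That closure therefore separates them in $G$ and in $H$, a contradiction.

Hence every anchor of $H$ is removable in $G$. Since $\nu_G(U')=\nu_H(U')=|U'|=|U|$, these nodes lie in distinct tight sets of $G$, and we may take $U=U'$. Then (S.7) puts a generic member of $\mathcal M(G)$ in $\mathcal M(H)$, and conversely. So the graphs have the same separations and, being maximal, the same skeleton.

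For adjacent phenotypes $s,t$, choose a predictor $x\to s$ not adjacent to $t$, and a set separating $x$ from $t$. In either graph, the edge between $s$ and $t$ has an arrowhead at $s$ exactly when this set omits $s$. All edge marks therefore agree, and $H=G$. ∎
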